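# Large deviation efficiency in deconvolution: a characterization of the measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the errors-in-variables model on $\mathbb R^d$ with a known error distribution and an unrestricted latent distribution. We determine all errors for which some estimator of the latent distribution attains Bahadur's large deviation bound in the weak topology. Up to a shift, they are the Lévy processes stopped at an independent exponential time, and certain geometric sums built from hyperbolic secant variables. The exponential, double exponential and Cauchy errors belong to this class. The normal, logistic and uniform errors do not, nor does any ordinary smooth error of order greater than two. If an error in the class has a bounded upper semicontinuous density vanishing at infinity, the nonparametric maximum likelihood estimator attains the bound. For every error outside the class, there is a single trigonometric moment for which no estimator attains the one-sided bounds.

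*MSC:* primary 62G20, 60F10; secondary 62G07, 60E10

## 1. Introduction

Suppose that a random vector $X\in\mathbb R^d$ is observed only through $Y=X+\varepsilon$. The measurement error $\varepsilon$ is independent of $X$ and has a known distribution $\nu$, with characteristic function $\phi_\varepsilon$. The deconvolution problem is to recover the distribution $\mu$ of $X$ from independent copies $Y_1,\dots,Y_n$ of $Y$. Its best known solution is the kernel estimator of Stefanski and Carroll (1990). The attainable rates of convergence depend on whether $\phi_\varepsilon$ decays algebraically (ordinary smooth errors) or exponentially (supersmooth errors); see Carroll and Hall (1988) and Fan (1991).

Less is known about the probability of a large estimation error. For kernel estimators based on direct observations, it was studied by Louani (1998), Gao (2003) and Lei and Wu (2005). Song (2010) obtained moderate deviation theorems for the deconvolution kernel estimator with ordinary smooth errors, and left open the large deviations for both types of errors. That paper also suggested that targets estimable at the rate $n^{-1/2}$, such as the predictors of Carroll et al. (2009), should have a deviation theory like the classical one.

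Behind these questions lies a more basic one: how small can the probability of a large error be made, by any estimator? Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with the weak topology, let $H(\cdot\,|\,\cdot)$ be the Kullback–Leibler divergence, and put
$$I_\mu(\xi)=H(\xi*\nu\,|\,\mu*\nu),\qquad \mu,\xi\in\mathcal P .$$
The bound of Bahadur (1960), see also Bahadur et al. (1980), states that an estimator $\hat\mu_n$ which is consistent on $\mathcal P$ satisfies
$$\liminf_{n\to\infty}\frac1n\log P_\mu(\hat\mu_n\in O)\ge-\inf_{\xi\in O}I_\mu(\xi)\tag{1.1}$$
for every open $O\subset\mathcal P$. We call a $\mathcal P$-valued estimator *efficient* if, for every $\mu\in\mathcal P$ and every closed $F\subset\mathcal P$,
$$\limsup_{n\to\infty}\frac1n\log P_\mu(\hat\mu_n\in F)\le-\inf_{\xi\in F}I_\mu(\xi).\tag{1.2}$$
Such an estimator has the best possible rate function at every $\mu$ and for all continuous functionals at once. This is a much stronger requirement than the minimax large deviation efficiency of Puhalskii and Spokoiny (1998). Without measurement error, the empirical measure is efficient by Sanov's theorem.

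This paper finds all errors for which an efficient estimator exists. The answer cuts across the usual division by smoothness. Double exponential and Cauchy errors both admit an efficient estimator, namely the nonparametric maximum likelihood estimator of Kiefer and Wolfowitz (1956). Normal errors, and Gamma errors with shape greater than one, admit none. For these errors the bound is out of reach even for a parameter that has a bounded unbiased estimator.

The closest earlier work is Kester and Kallenberg (1986). They showed that maximum likelihood attains Bahadur's bound in exponential families with a convex parameter space, and that in general no estimator does so in curved families. The link between efficiency and closure of a model under geometric means is their idea. The projection inequality that we use with it is of the kind given by Csiszár and Matúš (2003). Our main contribution is to decide which convolution models have this closure property. To our knowledge this has not been done before, and efficiency of the nonparametric maximum likelihood estimator was not known even for double exponential errors. Recent work on that estimator, such as Xiong et al. (2026), concerns rates of convergence.

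Section 2 gives the conditions and the main results. Section 3 contains the proofs.

## 2. Assumptions and main results

No assumption is made on $\mu$. Two families of errors will appear. The first is the following.

**(C1)** There are $\alpha\in\mathbb R^d$ and a Lévy process $L$, with $E e^{\mathbf i t\cdot L_u}=e^{-u\Psi(t)}$, such that
$$\phi_\varepsilon(t)=\frac{e^{\mathbf i\alpha\cdot t}}{1+\Psi(t)} .$$

Thus $\varepsilon-\alpha$ is distributed as $L$ at an independent standard exponential time. These are the geometrically infinitely divisible laws of Klebanov et al. (1984). For example, a drift gives the exponential distribution and a Brownian motion gives the double exponential distribution.

For the second family, let $|\theta|<\pi/2$ and $b\in\mathbb R^d\setminus\{0\}$. Put $S=S_0b$, where the real variable $S_0$ has the tilted hyperbolic secant density
$$k(y)=\frac{\cos\theta}{2}\,\frac{e^{-\theta y}}{\cosh(\pi y/2)}.$$
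Then $\phi_S(t)=\cos\theta/\cosh(b\cdot t+\mathbf i\theta)$.

**(C2)** For some such $S$, some $\alpha\in\mathbb R^d$, some $r\in[0,1)$ and some random vector $V$,
$$\phi_\varepsilon(t)=e^{\mathbf i\alpha\cdot t}\,\frac{(1-r)\phi_S(t)}{1-r\phi_S(t)\phi_V(t)} .$$

Here $\varepsilon-\alpha$ is distributed as $S$ plus a geometric number of copies of $S+V$, all variables being independent. The choice $r=\theta=0$ gives the hyperbolic secant distribution. The Cauchy distribution also satisfies (C2). Since $e^{|t|}=2\cosh t-e^{-|t|}$, we can take $b=1$, $\alpha=\theta=0$, $r=1/2$ and $V$ standard Cauchy.

Let $\mathcal C$ be the cone of nonnegative integrable functions $g$ such that $g(y)\,\mathrm dy=\sigma*\nu$ for some finite measure $\sigma\ge0$. We identify a density with the measure it defines.

**Theorem 2.1.** *For any error distribution on $\mathbb R^d$, the following statements are equivalent.*

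(a) *An efficient estimator exists.*

(b) *If $g_0,g_1\in\mathcal C$ and $0<s<1$, then $g_0^{1-s}g_1^s\in\mathcal C$.*

(c) *The function $\phi_\varepsilon$ has no zeros, and for all $m\ge1$ and $t_1,\dots,t_m\in\mathbb R^d$ the Hermitian matrix $[1/\phi_\varepsilon(t_j-t_l)]_{j,l\le m}$ has exactly one positive eigenvalue.*

(d) *Either (C1) or (C2) holds.*

*In this case every efficient estimator satisfies, under every $\mu$, the large deviation principle with speed $n$ and good rate function $I_\mu$.*

Condition (c) is known in interpolation theory as the criterion for $\phi_\varepsilon(t-t')$ to be a complete Nevanlinna–Pick kernel; see Agler and McCarthy (2000). It arises here for the following reason. If $A$ is the inverse of convolution with $\nu$, the model is described by $Ag\ge0$. The curvature of this constraint along geometric paths is governed by the quadratic form $q\mapsto A(|q|^2)(0)$, and the matrix in (c) represents this form in the Fourier basis.

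When (d) fails, two smooth densities and one real parameter already exhibit the obstruction.

**Theorem 2.2.** *Suppose that neither (C1) nor (C2) holds. Then there are $\mu_0,\mu_1\in\mathcal P$ with infinitely differentiable, compactly supported densities, and a real trigonometric polynomial $\psi$ with $\int\psi\,\mathrm d\mu_0<0<\int\psi\,\mathrm d\mu_1$, such that every sequence of real statistics $T_n$ satisfies at least one of*
$$\limsup_{n\to\infty}\frac1n\log P_{\mu_0}(T_n\ge0)>-\inf\Big\{I_{\mu_0}(\xi):\int\psi\,\mathrm d\xi\ge0\Big\},$$
$$\limsup_{n\to\infty}\frac1n\log P_{\mu_1}(T_n\le0)>-\inf\Big\{I_{\mu_1}(\xi):\int\psi\,\mathrm d\xi\le0\Big\}.$$

Trigonometric polynomials may have arbitrary real frequencies. If $\phi_\varepsilon$ has no zeros, then $\int\psi\,\mathrm d\mu=Eu(Y)$ for another trigonometric polynomial $u$, so this parameter is estimable at the rate $n^{-1/2}$. A parametric rate therefore does not bring with it the large deviation optimality of the classical sample mean.

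To treat maximum likelihood we need one more condition.

**(C3)** The error has a bounded upper semicontinuous density $f_\varepsilon$, and $f_\varepsilon(y)\to0$ as $|y|\to\infty$.

**Theorem 2.3.** *Suppose that (C3) holds, together with (C1) or (C2). Then the likelihood*
$$\xi\mapsto\prod_{i=1}^n\int f_\varepsilon(Y_i-x)\,\xi(\mathrm dx)$$
*attains its maximum on $\mathcal P$, and every measurable choice of a maximizer is efficient.*

This theorem covers the exponential, double exponential, Cauchy and hyperbolic secant errors on the line. It involves no tuning parameter and no moment condition.

**Corollary 2.1.** *Suppose that (C1) or (C2) holds, and let $\hat\mu_n$ be efficient. Let $T$ be a continuous map from $\mathcal P$ to a metric space. Then $T(\hat\mu_n)$ satisfies the large deviation principle with speed $n$ and rate function*
$$J_\mu(z)=\inf\{I_\mu(\xi):T(\xi)=z\}.$$
*Every estimator of $T$ that is consistent on $\mathcal P$ satisfies the large deviation lower bound with the same $J_\mu$.*

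As a first example, let $K$ be a continuous density vanishing at infinity, and let $K_h$ be its rescaling by a fixed bandwidth $h$. The map $T(\xi)=K_h*\xi$ is continuous for the supremum norm. Hence $K_h*\hat\mu_n$ has optimal pointwise and uniform large deviations as an estimator of $K_h*\mu$. This target is the mean of the deconvolution kernel estimator, when that estimator is defined.

The second example is prediction. Suppose that a real response $W$ is observed together with $Y$, and that $\varepsilon$ is independent of $(X,W)$. If $\varepsilon$ satisfies (C1) or (C2), so does the error $(\varepsilon,0)$ in $\mathbb R^{d+1}$. Let a future covariate be $X+U$, where $U$ is independent of $(X,W)$ and has a known, bounded, continuous and positive density. For bounded continuous $\zeta$ and fixed $x$, the predictor $E[\zeta(W)\mid X+U=x]$ is a continuous functional of the law of $(X,W)$. So Corollary 2.1 applies to it.

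**Corollary 2.2.** *Let $d=1$.*

(i) *For Gamma errors, $\phi_\varepsilon(t)=(1-\mathbf it)^{-p}$, and for symmetrized Gamma errors, $\phi_\varepsilon(t)=(1+t^2)^{-p}$, an efficient estimator exists if and only if $p\le1$.*

(ii) *For symmetric stable errors and for Student errors, one exists if and only if the error is Cauchy.*

(iii) *None exists for logistic or uniform errors, or if $|t|^\beta|\phi_\varepsilon(t)|$ has a finite positive limit at infinity for some $\beta>2$.*

These results concern the speed $n$. They do not cover the smaller speeds that arise for densities when the bandwidth tends to zero, and Theorem 2.2 does not quantify the loss of efficiency.

## 3. The proofs of main results

We use Sanov's theorem, the method of types, the contraction principle and the Donsker–Varadhan formula as given in Dembo and Zeitouni (1998). The function $I_\mu$ is convex and lower semicontinuous. Its level sets are compact, since those of $H(\cdot\,|\,\mu*\nu)$ are compact and tightness of a family $\{\xi*\nu\}$ implies tightness of $\{\xi\}$.

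We also use the standard change of measure inequality. If $H(Q|G)<\infty$ and $Q^{\otimes n}(B_n)$ stays bounded away from zero along a subsequence, then along that subsequence
$$\liminf\frac1n\log G^{\otimes n}(B_n)\ge-H(Q|G).\tag{3.1}$$
It follows from the law of large numbers for $\log(\mathrm dQ/\mathrm dG)$, and it implies (1.1).

Consider the following weak form of (b).

(b′) $\sqrt{(f_0*\nu)(f_1*\nu)}\in\mathcal C$ for all infinitely differentiable, compactly supported densities $f_0,f_1$.

The next six lemmas prove that (b′) ⇒ (c) ⇒ (d) ⇒ (b). For an almost periodic function $g$, let $M[g]$ be the limit of its averages over $[-R,R]^d$ as $R\to\infty$.

**Lemma 3.1.** *Assume (b′). Let $f_0,f_1\ge0$ be continuous almost periodic functions, and put $g_i=f_i*\nu$. If $u$ is a real trigonometric polynomial with $Eu(x+\varepsilon)\ge0$ for all $x$, then $M[u\sqrt{g_0g_1}]\ge0$.*

**Proof.** If $f_0,f_1$ are instead as in (b′), then $\sqrt{g_0g_1}=\sigma*\nu$ with $\sigma\ge0$, and
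$$\int u\sqrt{g_0g_1}=\int Eu(x+\varepsilon)\,\sigma(\mathrm dx)\ge0 .$$
The inequality $\int u\sqrt{g_0g_1}\ge0$ extends to all nonnegative integrable $f_0,f_1$, because
$$\big\|\sqrt{g_0g_1}-\sqrt{g_0'g_1'}\big\|_1\le\|g_0\|_1^{1/2}\|g_1-g_1'\|_1^{1/2}+\|g_1'\|_1^{1/2}\|g_0-g_0'\|_1^{1/2}.\tag{3.2}$$
For almost periodic $f_i$, apply it to $f_i1_B$ with $B=[-R,R]^d$. As $R\to\infty$,
$$\|(f_i1_B)*\nu-g_i1_B\|_1\le\|f_i\|_\infty\,E|B\,\triangle\,(B+\varepsilon)|=o(|B|).$$
By (3.2), $\int_Bu\sqrt{g_0g_1}\ge-o(|B|)$. Dividing by $|B|$ completes the proof. □

**Lemma 3.2.** *Assume (b′). Then*
$$|\phi_\varepsilon(t+t')|\ge\frac1{16}|\phi_\varepsilon(t)|\,|\phi_\varepsilon(t')|,\qquad t,t'\in\mathbb R^d.\tag{3.3}$$
*In particular, $\phi_\varepsilon$ has no zeros.*

**Proof.** By continuity we may assume that $t$ and $t'$ are linearly independent over the rationals. Take $f_0(x)=1+\cos(t\cdot x+\omega)$ and $f_1(x)=1+\cos(t'\cdot x+\omega')$, with the phases chosen so that
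$$g_0(y)=1+|\phi_\varepsilon(t)|\cos(t\cdot y),\qquad g_1(y)=1+|\phi_\varepsilon(t')|\cos(t'\cdot y).$$
Lemma 3.1 applies to $u(y)=|\phi_\varepsilon(t+t')|-\cos((t+t')\cdot y)$. We have $M[\sqrt{g_0g_1}]\le1$, and the pair $(t\cdot y,t'\cdot y)$ is equidistributed modulo $2\pi$. Therefore
$$|\phi_\varepsilon(t+t')|\ge M\big[\sqrt{g_0g_1}\cos((t+t')\cdot y)\big]=\gamma(|\phi_\varepsilon(t)|)\,\gamma(|\phi_\varepsilon(t')|),$$
where, for $0\le z\le1$,
$$\gamma(z)=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+z\cos x}\,\cos x\,\mathrm dx=\frac1{2\pi}\int_0^{2\pi}\frac{z\cos^2x\,\mathrm dx}{\sqrt{1+z\cos x}+\sqrt{1-z\cos x}}\ge\frac z4 .$$
This proves (3.3). Since $\phi_\varepsilon\neq0$ near the origin, iterating (3.3) shows that it has no zeros. □

**Lemma 3.3.** *Condition (b′) implies (c).*

**Proof.** Put $a=1/\phi_\varepsilon$ and $e_t(y)=e^{-\mathbf it\cdot y}$, so that $e_t*\nu=\phi_\varepsilon(t)e_t$. If $\nu$ is a point mass, the matrix in (c) is positive semidefinite of rank one. Otherwise $|\phi_\varepsilon|<1$ on a nonempty open set. For every small $h>0$, the lattice $\Lambda=h\mathbb Z^d$ then contains a point $t_0$ with $|\phi_\varepsilon(t_0)|<1$. Fix such an $h$.

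*Step 1. An algebra on which convolution can be inverted.* Let $\mathcal W$ consist of the periodic functions $g=\sum_{t\in\Lambda}c_t(g)e_t$ with
$$\|g\|=16\sum_{t\in\Lambda}|c_t(g)|\,|a(t)|\,(1+|t|)^{3/4}<\infty .$$
By (3.3) this norm is submultiplicative, so $\mathcal W$ is a Banach algebra under pointwise multiplication. Define
$$Ag=\sum_{t\in\Lambda}c_t(g)a(t)e_t .$$
Then $(Ag)*\nu=g$ and $A1=1$. The operator $A$ commutes with translations and maps real functions to real functions. If $\rho(x)$ is the distance from $x$ to $(2\pi/h)\mathbb Z^d$, then
$$|Ag(x)|\le\|g\|,\qquad |Ag(x)-Ag(0)|\le\|g\|\,\rho(x)^{3/4}.\tag{3.4}$$

We claim that for $g_0,g_1\in\mathcal W$,
$$Ag_0\ge0,\quad Ag_1\ge0,\quad \sqrt{g_0g_1}\in\mathcal W\quad\Longrightarrow\quad A\sqrt{g_0g_1}\ge0.\tag{3.5}$$
Indeed, any nonnegative trigonometric polynomial $\psi$ can be written as $\psi(x)=Eu(x+\varepsilon)$ with $u$ a real trigonometric polynomial. Lemma 3.1 gives $M[\psi\,A\sqrt{g_0g_1}]=M[u\sqrt{g_0g_1}]\ge0$. Letting $\psi$ run through the translates of the Fejér kernels proves (3.5).

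*Step 2. An invertible element on the boundary of the model.* For $\lambda\ge0$, the function $g^\lambda(y)=\exp(\lambda\cos(t_0\cdot y))$ belongs to $\mathcal W$. If $Ag^\lambda\ge0$, then $|c_{t_0}(g^\lambda)|\le|\phi_\varepsilon(t_0)|\,c_0(g^\lambda)$. This fails for large $\lambda$, since $c_{t_0}(g^\lambda)/c_0(g^\lambda)\to1$. The number $\min_xAg^\lambda(x)$ is continuous in $\lambda$ and equals $1$ at $\lambda=0$, so it vanishes for some $\lambda$. After a translation we obtain a real $\ell\in\mathcal W$ with $Ae^\ell\ge0$ and $Ae^\ell(0)=0$.

We next turn this zero into a corner. Let $f_*(x)=\sum_{j=1}^d|\sin(hx_j/2)|$. Its Fourier coefficients are supported on the coordinate axes and are $O(|t|^{-2})$. Hence $g_*=f_**\nu$ belongs to $\mathcal W$, and $Ag_*=f_*$. For small $\eta>0$, the binomial series defines a positive function
$$p=e^{\ell/2}(1+\eta e^{-\ell}g_*)^{1/2},$$
which is invertible in $\mathcal W$. Since $p^2=e^\ell+\eta g_*$, there is a $c>0$ such that
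$$A(p^2)(0)=0,\qquad A(p^2)(x)\ge c\rho(x).\tag{3.6}$$

*Step 3. The second variation.* Let $q\in\mathcal W$ be real with $A(pq)(0)=0$, and let $\delta>0$. By (3.4) and (3.6),
$$A(p^2\pm\delta pq)\ge c\rho-\delta\|pq\|\rho^{3/4}\ge-C\delta^4,$$
where $C$ does not depend on $\delta$. Thus the functions $g_\pm=p^2\pm\delta pq+C\delta^4$ satisfy $Ag_\pm\ge0$. Since $p$ is invertible, for small $\delta$ we have in $\mathcal W$
$$\sqrt{g_+g_-}=p^2\big(1-\delta^2q^2p^{-2}+O(\delta^4)\big)^{1/2}=p^2-\frac{\delta^2}2q^2+O(\delta^4).$$
Apply (3.5), evaluate at $0$, divide by $\delta^2$ and let $\delta\to0$. This gives $A(q^2)(0)\le0$.

Separating real and imaginary parts, we get $A(|q|^2)(0)\le0$ for all complex $q\in\mathcal W$ with $A(pq)(0)=0$. For $q=\sum_jz_je_{t_j}$ with $t_j\in\Lambda$,
$$A(|q|^2)(0)=\sum_{j,l}z_j\bar z_l\,a(t_j-t_l).$$
This form is therefore nonpositive on a subspace of codimension at most one, so its matrix has at most one positive eigenvalue. Letting $h\to0$ extends this to arbitrary $t_j\in\mathbb R^d$. The trace is positive, so there is exactly one positive eigenvalue. □

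The next lemma belongs to Krein's theory of functions with finitely many negative squares; see Sasvári (1994), and Monod (2018) for the related hyperbolic geometry. We derive the form we need from the following theorem of Naimark (1963). *Let $\Pi$ be a Pontryagin space whose form $[\cdot,\cdot]$ has exactly one positive square. Then any commuting family of bounded invertible operators that preserve the form has a common eigenvector $v\neq0$ with $[v,v]\ge0$.*

**Lemma 3.4.** *Condition (c) implies (d).*

**Proof.** Let $a=1/\phi_\varepsilon$. On trigonometric polynomials define a Hermitian form by $[e_t,e_{t'}]=a(t-t')$. By (c) it has exactly one positive square, and $[e_0,e_0]=1$. Hence $\|x\|^2=2|[x,e_0]|^2-[x,x]$ defines a Hilbert seminorm, and $|[x,y]|\le\|x\|\|y\|$. Taking the quotient and completing gives a Pontryagin space $\Pi$ with one positive square. In $\Pi$, the form is negative definite on the orthogonal complement of any $x$ with $[x,x]>0$.

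Multiplication by $e_t$ preserves the form. It is bounded, because $\|e_tx\|^2=2|[x,e_{-t}]|^2-[x,x]$. Let $v$ be the common eigenvector given by Naimark's theorem, with eigenvalues $\chi(t)$. Since $[v,v]\ge0$, we have $[v,e_0]\ne0$, and the form is nonpositive on $v^\perp$.

The identity $\chi(t)[v,e_0]=[v,e_{-t}]$ shows that the multiplicative function $\chi$ is continuous. So $\chi(t)=e^{(b-\mathbf i\alpha)\cdot t}$ for some $b,\alpha\in\mathbb R^d$. Let $U_t$ be multiplication by $e^{\mathbf i\alpha\cdot t}e_t$. Then
$$U_tv=e^{b\cdot t}v,\qquad \tilde a(t):=[U_te_0,e_0]=e^{\mathbf i\alpha\cdot t}/\phi_\varepsilon(t).$$

Suppose first that $b=0$. If $\sum_jz_j=0$, then $\sum_jz_jU_{t_j}e_0\in v^\perp$, and so $\sum_{j,l}z_j\bar z_l\tilde a(t_j-t_l)\le0$. Thus $\Psi=\tilde a-1$ is continuous, Hermitian and conditionally negative definite, with $\Psi(0)=0$. By Schoenberg's theorem, $e^{-u\Psi}$ is a characteristic function for every $u>0$. This is (C1).

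Suppose now that $b\ne0$. Invariance of the form gives $[v,v]=0$. Complex conjugation extends to an antilinear isometry $J$ of $\Pi$ with $JU_t=U_{-t}J$. Hence $v'=Jv$ satisfies $U_tv'=e^{-b\cdot t}v'$ and $[v',v']=0$. Moreover $[v,v']\ne0$. Otherwise the form would vanish on a two-dimensional space, which must contain a nonzero vector of $e_0^\perp$.

The span of $v$ and $v'$ therefore has signature $(1,1)$. Its orthogonal complement is negative definite and invariant under all $U_t$. Decompose $e_0$ accordingly and apply Bochner's theorem to the component in the complement. We obtain
$$\tilde a(t)=ce^{b\cdot t}+\bar ce^{-b\cdot t}-m\phi_V(t)$$
for some $c\in\mathbb C$, $m\ge0$ and random vector $V$. At $t=0$ this reads $2\operatorname{Re}c=1+m$, so $\theta=\arg c$ lies in $(-\pi/2,\pi/2)$. Consequently $\tilde a=(1+m)/\phi_S-m\phi_V$. This is (C2) with $r=m/(1+m)$. □

For (C2) we need the representation of Stieltjes functions; see Schilling et al. (2012, Chapters 6 and 7). *If $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and $\operatorname{Im}F\le0$ on the upper half-plane, then*
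$$F(z)=c_0+\frac{c_1}z+\int_{(0,\infty)}\frac{\tau(\mathrm dw)}{z+w}\tag{3.7}$$
*with $c_0,c_1\ge0$ and a measure $\tau\ge0$.* By Fatou's theorem, the absolutely continuous part of $\tau$ has density
$$\tau'(w)=-\frac1\pi\lim_{\eta\downarrow0}\operatorname{Im}F(-w+\mathbf i\eta)\quad\text{a.e.}$$
Berg (1979) showed that Stieltjes functions are closed under geometric means. The next lemma adds a lower bound for the representing measure.

**Lemma 3.5.** *Let $P_S$ be the law of $S$. For $i=0,1$, let $g_i,m_i$ be nonnegative integrable functions with $g_i=P_S*\sigma_i$, where $\sigma_i$ is a finite measure and $\sigma_i\ge m_i$. Then for $0<s<1$,*
$$g_0^{1-s}g_1^s=P_S*\sigma\quad\text{for a finite measure }\sigma\ge m_0^{1-s}m_1^s .$$

**Proof.** After a linear change of coordinates, $b$ is the first basis vector. First let $d=1$. We may assume that $\sigma_0,\sigma_1\ne0$. With $z=e^{\pi y}$, $w=e^{\pi x}$ and $\gamma=1/2-\theta/\pi\in(0,1)$,
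$$k(y-x)=\cos\theta\,\frac{z^\gamma w^{1-\gamma}}{z+w}.$$
So $g_i(y)=z^\gamma F_i(z)$, where $F_i(z)=\int(z+w)^{-1}\tau_i(\mathrm dw)$ and $\tau_i$ is the image of $\cos\theta\,e^{\pi(1-\gamma)x}\sigma_i(\mathrm dx)$ under $x\mapsto w$.

On the upper half-plane, $\arg F_i\in(-\pi,0)$. Hence $F=F_0^{1-s}F_1^s$ has the representation (3.7). The function $g_0^{1-s}g_1^s=z^\gamma F(z)$ is integrable in $y$, which forces $c_0=c_1=0$. Reversing the change of variables gives $g_0^{1-s}g_1^s=k*\sigma$ with $\sigma\ge0$, and $\sigma$ is finite by Tonelli's theorem.

Since $\log\sin$ is concave on $(0,\pi)$, on the upper half-plane we have
$$-\operatorname{Im}F\ge(-\operatorname{Im}F_0)^{1-s}(-\operatorname{Im}F_1)^s .$$
Passing to the boundary gives $\tau'\ge(\tau_0')^{1-s}(\tau_1')^s$ almost everywhere. The change of variables multiplies all three densities by the same factor, so $\sigma\ge m_0^{1-s}m_1^s$.

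For $d>1$, write $y=(y_1,y')$. The measures $\sigma_i$ and $g_i$ have the same $y'$-marginal, so we can disintegrate $\sigma_i=\sigma_{i,y'}(\mathrm dy_1)\,\mathrm dy'$. For almost every $y'$ we have $g_i(\cdot,y')=k*\sigma_{i,y'}$ and $\sigma_{i,y'}\ge m_i(\cdot,y')$. The one-dimensional case gives measures $\sigma_{y'}$. They depend measurably on $y'$, because the Fourier transform of $\sigma_{y'}$ is that of $(g_0^{1-s}g_1^s)(\cdot,y')$ divided by that of $k$. Take $\sigma=\sigma_{y'}(\mathrm dy_1)\,\mathrm dy'$. □

**Lemma 3.6.** *Condition (d) implies (b).*

**Proof.** A shift of $\varepsilon$ does not change $\mathcal C$, so let $\alpha=0$. For every probability measure $P$, Hölder's inequality gives
$$P*(g_0^{1-s}g_1^s)\le(P*g_0)^{1-s}(P*g_1)^s.\tag{3.8}$$

Under (C1), let $P_u$ be the law of $L_u$, so that $\nu=\int_0^\infty e^{-u}P_u\,\mathrm du$. We use the classical description of potentials as excessive functions (Berg and Forst, 1975): a nonnegative integrable $g$ belongs to $\mathcal C$ if and only if
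$$e^{-u}P_u*g\le g\quad\text{for all }u>0.\tag{3.9}$$
Necessity follows from $e^{-u}P_u*\nu\le\nu$. Conversely, the nonnegative functions $(g-e^{-u}P_u*g)/u$ have Fourier transforms converging, as $u\downarrow0$, to $1+\Psi$ times that of $g$. By Lévy's continuity theorem they converge weakly to a finite measure $\sigma\ge0$, and $\sigma*\nu=g$. By (3.8), property (3.9) is preserved by geometric means.

Under (C2), let $P_V$ be the law of $V$. Taking Fourier transforms shows that $g=\xi*\nu$ is equivalent to $g=P_S*\big((1-r)\xi+rP_V*g\big)$. Hence $g\in\mathcal C$ if and only if $g=P_S*\sigma$ for a finite measure $\sigma\ge rP_V*g$. Apply Lemma 3.5 with $m_i=rP_V*g_i$. By (3.8), the resulting measure satisfies $\sigma\ge rP_V*(g_0^{1-s}g_1^s)$, as required. □

**Proof of Theorem 2.2.** By Lemmas 3.3 and 3.4, (b′) fails. So there are $\mu_0,\mu_1$ with infinitely differentiable, compactly supported densities such that $g_i=\mu_i*\nu$ satisfy $\sqrt{g_0g_1}\notin\mathcal C$. In particular this function is not zero. Let $q$ be its normalization to a probability density.

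The numbers $c_i=H(q|g_i)$ are finite, since $\sqrt x\,|\log x|\le C(1+x)$. For every probability measure $P$,
$$H(P|g_0)+H(P|g_1)=2H(P|q)+c_0+c_1 .$$
Therefore the compact convex sets $\mathcal A_i=\{\xi:I_{\mu_i}(\xi)\le c_i\}$ are disjoint, because a common point $\xi$ would satisfy $\xi*\nu=q$.

The map that sends $\xi$ to its characteristic function is continuous, affine and injective into $\mathbb C^{\mathbb R^d}$ with the product topology. A continuous real linear functional on that space involves only finitely many coordinates. The Hahn–Banach theorem thus gives a real trigonometric polynomial $\psi$ with $\int\psi\,\mathrm d\xi<0$ on $\mathcal A_0$ and $\int\psi\,\mathrm d\xi>0$ on $\mathcal A_1$. Note that $\mu_i\in\mathcal A_i$. Since the level sets of $I_{\mu_i}$ are compact, the two infima in the theorem are strictly larger than $c_0$ and $c_1$, respectively.

Under $q^{\otimes n}$, one of the events $\{T_n\ge0\}$ and $\{T_n\le0\}$ has probability at least $1/2$ for infinitely many $n$. By (3.1), the corresponding upper limit in the theorem is at least $-c_0$ or $-c_1$, respectively. □

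**Proof of Theorem 2.1.** Since (b) implies (b′), Lemmas 3.3, 3.4 and 3.6 show that (b), (c) and (d) are equivalent. Theorem 2.2, applied to $T_n=\int\psi\,\mathrm d\hat\mu_n$, shows that (a) implies (d). Under (c), $I_\mu$ vanishes only at $\mu$. An efficient estimator is then consistent, so (1.1) holds as well as (1.2). It remains to construct an efficient estimator under (b).

*The estimator.* Partition $[-R_n,R_n)^d$ into cubes $E_1,\dots,E_{N_n}$ with diameter $\delta_n$ and centers $y_j$, and let $E_0$ be the complement. Choose these cubes and a bandwidth $h_n$ so that
$$R_n\to\infty,\qquad h_n\to0,\qquad \delta_n/h_n\to0,\qquad N_n\log n=o(n).$$
Let $\kappa_n$ be the density proportional to $e^{-|y|/h_n}$, and let $\hat p_j$ be the fraction of the observations in $E_j$. If $\hat p_0<1$, put
$$q_n=\frac1{1-\hat p_0}\sum_{j\ge1}\hat p_j\,\kappa_n(\cdot-y_j).$$
Let $\mathcal M$ be the set of probability densities in $\mathcal C$. Choose $\tilde\mu_n\in\mathcal P$ such that $\tilde g_n=\tilde\mu_n*\nu$ belongs to $\mathcal M$ and
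$$H(q_n|\tilde g_n)\le\inf_{g\in\mathcal M}H(q_n|g)+\frac1n.\tag{3.10}$$
If $\hat p_0=1$, let $\tilde\mu_n$ be the point mass at the origin. Only finitely many choices are made for each $n$, so $\tilde\mu_n$ is measurable.

*A good event.* Fix $\mu$ and $0<c<\infty$. Put $G=\mu*\nu$, $p_j=G(E_j)$ and $D_n=\sum_{j\ge0}\hat p_j\log(\hat p_j/p_j)$. By the method of types,
$$P_\mu(D_n>c)\le(n+1)^{N_n+1}e^{-nc}=e^{-nc+o(n)}.\tag{3.11}$$
All $o(1)$ terms below are uniform on $\{D_n\le c\}$. On this event $\hat p_0\log(1/p_0)\le c+\log2$. Since $p_0\to0$, it follows that $\hat p_0=o(1)$.

The density $g_n=G*\kappa_n$ belongs to $\mathcal M$ and satisfies $g_n\ge e^{-\delta_n/h_n}\sum_{j\ge1}p_j\kappa_n(\cdot-y_j)$. By the log-sum inequality,
$$H(q_n|g_n)\le\frac{\delta_n}{h_n}+\frac{D_n+p_0}{1-\hat p_0}-\log(1-\hat p_0)\le c+o(1).\tag{3.12}$$

*Use of (b).* Let $s=n^{-1/2}$ and $Z=\int\tilde g_n^{1-s}g_n^s>0$. By (b), $\tilde g_n^{1-s}g_n^s/Z\in\mathcal M$. Using this density as a competitor in (3.10) gives
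$$H(q_n|\tilde g_n)-\frac1n\le(1-s)H(q_n|\tilde g_n)+sH(q_n|g_n)+\log Z .$$
Together with (3.12), this yields $-s^{-1}\log Z\le c+o(1)$. For a bounded continuous function $u$, Hölder's inequality gives
$$Z\le\Big(\int e^{-su/(1-s)}\tilde g_n\Big)^{1-s}\Big(\int e^ug_n\Big)^s .$$
Take logarithms and divide by $s$. Since $s\to0$ and $g_n\to G$ weakly, we obtain
$$\int u\,\tilde g_n-\log\int e^u\,\mathrm dG\le c+o(1).\tag{3.13}$$

Consider any sequence of samples whose sizes tend to infinity and for which $D_n\le c$. In (3.13), take $u$ equal to zero on a large ball and to a large constant outside a larger ball. This shows that $(\tilde g_n)$ is tight, and hence so is $(\tilde\mu_n)$. By (3.13) and the Donsker–Varadhan formula, every limit point $\xi$ of $(\tilde\mu_n)$ satisfies $I_\mu(\xi)\le c$.

It follows that if $F$ is closed and $c<\inf_FI_\mu$, then $\{\tilde\mu_n\in F\}\subset\{D_n>c\}$ for all large $n$. Now (1.2) follows from (3.11). □

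**Proof of Theorem 2.3.** For a subprobability measure $\xi$, write $g_\xi(y)=\int f_\varepsilon(y-x)\,\xi(\mathrm dx)$. By (C3), $f_\varepsilon$ is a decreasing limit of continuous functions vanishing at infinity. Hence
$$\limsup_{j\to\infty}g_{\xi_j}(y_j)\le g_\xi(y)\qquad\text{if }\xi_j\to\xi\text{ vaguely and }y_j\to y.\tag{3.14}$$
So the likelihood attains its maximum on the vaguely compact set of subprobability measures. The maximum is positive, and by scaling every maximizer $\hat\mu_n$ has mass one. Let $Q_n$ be the empirical measure of the sample. Differentiating along the segment from $\hat\mu_n$ to $\eta$ gives the usual first order condition (Lindsay, 1983),
$$\int\frac{g_\eta}{g_{\hat\mu_n}}\,\mathrm dQ_n\le1,\qquad\eta\in\mathcal P.\tag{3.15}$$

Fix $\mu$ and a closed set $F$. Let $\Gamma$ be the closure in $\mathcal P$ of the set of all empirical measures, of any sample size, for which some maximizer lies in $F$. By Sanov's theorem,
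$$\limsup_{n\to\infty}\frac1n\log P_\mu(\hat\mu_n\in F)\le-\inf_{Q\in\Gamma}H(Q|g_\mu).$$
It suffices to find, for each $Q\in\Gamma$ with $H(Q|g_\mu)<\infty$, a $\xi\in F$ with $I_\mu(\xi)\le H(Q|g_\mu)$.

Such a $Q$ is absolutely continuous. Choose empirical measures $Q^{(j)}\to Q$ with maximizers $\xi_j\in F$. Passing to a subsequence, we may assume that $\xi_j$ converges vaguely to a subprobability measure $\xi$.

Suppose that $g_\eta$ is continuous and positive. Realize $Q^{(j)}\to Q$ by almost surely convergent random vectors. Then (3.14), (3.15) and Fatou's lemma give $\int(g_\eta/g_\xi)\,\mathrm dQ\le1$. In particular, $g_\xi>0$ almost surely under $Q$. Every $g\in\mathcal M$ is the almost everywhere limit of a subsequence of the continuous positive densities $g*\kappa_n\in\mathcal M$. A second application of Fatou's lemma, together with homogeneity, gives
$$\int\frac g{g_\xi}\,\mathrm dQ\le\int g,\qquad g\in\mathcal C.\tag{3.16}$$
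Taking $g=g_\xi$ shows that $\xi$ has mass one. So $\xi_j\to\xi$ weakly, and $\xi\in F$.

By Lemma 3.6, we may also take $g=g_\xi^{1-s}g_\mu^s$ in (3.16). Jensen's inequality then gives
$$\int g_\xi^{1-s}g_\mu^s\ge\int\Big(\frac{g_\mu}{g_\xi}\Big)^s\mathrm dQ\ge\exp\big\{s[H(Q|g_\xi)-H(Q|g_\mu)]\big\}\ge1-sH(Q|g_\mu).$$
Equivalently,
$$\int_{\{g_\xi>0\}}g_\xi\,\frac{1-(g_\mu/g_\xi)^s}{s}\le H(Q|g_\mu).$$
The integrand is at least $g_\xi-g_\mu$, and it increases to $g_\xi\log(g_\xi/g_\mu)$ as $s\downarrow0$. By monotone convergence, $I_\mu(\xi)\le H(Q|g_\mu)$. □

**Proof of Corollary 2.1.** The first claim follows from Theorem 2.1 and the contraction principle. For the second, let $T_n$ be consistent and let $O$ be open. For each $\xi$ with $T(\xi)\in O$ and $I_\mu(\xi)<\infty$, apply (3.1) with $Q=\xi*\nu$, $G=\mu*\nu$ and $B_n=\{T_n\in O\}$. □

**Proof of Corollary 2.2.** If $\Psi$ is a Lévy exponent and $0<p\le1$, then so is $(1+\Psi)^p-1$, by subordination. Taking $\Psi(t)=-\mathbf it$ and $\Psi(t)=t^2$ gives (C1) for both families in (i) when $p\le1$. The Cauchy case was checked in Section 2.

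For the negative statements we use three consequences of (d).

1. In both cases $\phi_\varepsilon$ has no zeros.
2. Under (C1), $1/|\phi_\varepsilon(t)|=O(t^2)$ as $|t|\to\infty$, and $\operatorname{Re}\big(e^{\mathbf i\alpha t}/\phi_\varepsilon(t)\big)\ge1$ for all $t$.
3. Under (C2), $e^{|bt|}|\phi_\varepsilon(t)|$ has a finite positive limit at infinity.

The first excludes the uniform error. The two growth conditions exclude every order $\beta>2$, including the symmetrized Gamma errors with $p>1$, and the symmetric stable errors of index different from one. They also exclude the logistic error, for which $\phi_\varepsilon(t)\sim2\pi|t|e^{-\pi|t|}$, and the Student error with $m\neq1$ degrees of freedom, for which $\phi_\varepsilon(t)\sim C|t|^{(m-1)/2}e^{-\sqrt m|t|}$.

Finally, a Gamma error violates the growth condition for (C2). If $p>1$, then for every $\alpha$ the continuous argument $\alpha t-p\arctan t$ of $e^{\mathbf i\alpha t}(1-\mathbf it)^p$ leaves $(-\pi/2,\pi/2)$. So (C1) fails as well. □
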